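# A SHORT PROOF OF THE GENERALIZATION BOUND FOR TIKHONOV REGULARIZATION ON GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the generalization bound of Belkin, Matveeva and Niyogi for regularized regression on a partially labeled graph. The square loss is written as an inner product, after which a single Gaussian average controls all functions at once. Neither algorithmic stability nor martingales are needed. For labels bounded by $M\le 1$ we obtain the published inequality with a smaller right-hand side, provided its denominators are positive. For large $M$ that inequality is false. We prove it for every $M$ with its constant $\beta$ replaced by $M\beta$. A further short argument justifies conditioning on vertex multiplicity, with the risk measured under the law of an example from the conditioned sample.

## 1. INTRODUCTION

Suppose that $k$ vertices of a weighted graph are sampled and given real labels, and that the remaining labels have to be inferred. Tikhonov regularization does this by balancing the square loss against a smoothness penalty with weight $\gamma$. We would like to know how far the training error $R_k$ of the solution $f_T$ can be from its true error $R$.

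Belkin, Matveeva and Niyogi [3, Theorem 1] give an answer in terms of the smallest nontrivial eigenvalue $\lambda_1$ of the penalty. Let $k\ge4$, let the labels be bounded by $M$ and $f_T$ by $K$, and condition on no vertex being sampled more than $t$ times. Their theorem asserts that, with probability at least $1-\delta$,

$$|R_k(f_T)-R(f_T)|\le \beta+\varepsilon\left(k\beta+(K+M)^2\right),\tag{1}$$

where, here and throughout,

$$\varepsilon=\sqrt{\frac{2\log(2/\delta)}{k}},\qquad \beta=\frac{3M\sqrt{tk}}{(k\gamma\lambda_1-t)^2}+\frac{4M}{k\gamma\lambda_1-t}.$$

We prove the bound $\varepsilon(kM\beta+M^2)$. Three points about the statement need care, and Section 4 shows that (1) can fail if any of them is ignored.

* The condition $k\gamma\lambda_1>t$, implicit in [3], has to be assumed.
* The risks scale as $M^2$ while $\beta$ scales as $M$, so (1) is false for large $M$. Our bound gives (1) as printed for $M\le1$, which includes labels $\pm1$. For every $M$ it gives (1) with $M\beta$ in place of $\beta$.
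* Conditioning may change the law of a labeled example, and $R$ must then refer to the new law. For uniformly sampled vertices the two laws agree.

The proof has two steps. The solution has small Euclidean norm, and all functions of small norm generalize simultaneously. The probabilistic tools are the inequalities of Jensen and Markov and two Gaussian integrals.

The original proof, given in [4], estimates how much $f_T$ moves when one example is changed. It then invokes the stability theorem of Bousquet and Elisseeff [5], which assumes independent examples and rests on an exchange argument and McDiarmid's inequality. The closest later work is that of Cortes, Mohri, Pechyony and Rastogi [7]. For uniform sampling without replacement they give simpler stability estimates, by matrix perturbation and by convexity, and prove the required martingale inequality. They also spell out the factor, here $2(K+M)$, that converts stability of the function into stability of the loss. This factor is absent from (1), and our factor $M$ is smaller. El-Yaniv and Pechyony [9] treat the algorithm by transductive Rademacher complexity, again with an inequality of McDiarmid's type. Our argument needs no second sample, no perturbation estimate and no bounded-differences inequality.

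The individual ideas have precedents. Concentration of empirical moments in a Hilbert space is used for least squares in [8]. Hoeffding's inequality for independent vectors is in [12], and Gaussian averaging is a standard device, used for example in [10]. Our treatment of the conditioning specializes arguments from the theory of log-concave polynomials [1, 2, 6, 11]. The contribution here is to combine these ideas into an elementary proof that reaches the constants of (1).

## 2. REGULARIZATION AND SAMPLING ON GRAPHS

### 2.1. The Algorithm

Let $G$ be a connected weighted graph with vertex set $V$, $|V|=n$. A function on $V$ is a vector in $\mathbb R^n$, with norm $\|f\|^2=\sum_v f(v)^2$. Let $S$ be a symmetric smoothness matrix, such as the Laplacian $L$ or a power of it, with smallest nontrivial eigenvalue $\lambda_1>0$. The only property of $S$ that we use is

$$f^{\top}Sf\ge\lambda_1\|f\|^2\quad\text{whenever}\quad\sum_v f(v)=0.$$

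A sample $T$ consists of $k$ examples $z_i=(x_i,y_i)\in V\times[-M,M]$, where $M>0$. Its *multiplicity* is the largest number of times that any one vertex occurs. Put $\bar y=\frac1k\sum_i y_i$ and $\tilde y_i=y_i-\bar y$. For $\gamma>0$, the regularization solution of [3] is

$$f_T=\underset{\sum_v f(v)=0}{\operatorname{argmin}}\ \ \frac1k\sum_{i=1}^k\left(f(x_i)-\tilde y_i\right)^2+\gamma f^{\top}Sf .$$

### 2.2. Sampling

Let $\nu$ be any distribution on $V\times[-M,M]$. We treat two models.

**Independent sampling.** The examples are drawn independently from $\nu$.

**Conditioned sampling (parameter $t$).** The independent sample is conditioned on having multiplicity at most $t$, an event assumed to have positive probability.

In both models the examples have a common law, which we call $\mu$. Under independent sampling $\mu=\nu$. By symmetry this also holds under conditioned sampling if $\nu$ gives all vertices the same probability.

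All we need to know about the sample is that, for every bounded measurable $h>0$,

$$E\prod_{i=1}^k h(z_i)\le\left(E\,h(z_1)\right)^k.\tag{2}$$

For independent sampling this is an equality. For conditioned sampling it is Proposition 5 below.

## 3. THEORETICAL ANALYSIS

The empirical risk and the generalization error of a function $f$ are

$$R_k(f)=\frac1k\sum_{i=1}^k\left(f(x_i)-y_i\right)^2,\qquad R(f)=E_\mu\left(f(x)-y\right)^2 .$$

**Theorem 1 (Generalization Bound for Graph Regularization).** *Let the labels be bounded by $M$, let $0<\delta<1$, and suppose that $k\gamma\lambda_1>t$. In either sampling model the following holds with probability at least $1-\delta$. If $T$ has multiplicity at most $t$ (which is automatic under conditioned sampling), then*

$$|R_k(f_T)-R(f_T)|\le\varepsilon\left(M^2+\frac{4kM^2}{k\gamma\lambda_1-t}\right)\le\varepsilon\left(M^2+kM\beta\right).$$

*In particular, for any $K\ge0$, inequality (1) then holds with $M\beta$ in place of $\beta$, and it holds as printed if $M\le1$.*

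The theorem follows from two propositions. The first is deterministic and refines the usual norm estimate for a regularized solution (compare [3, Proposition 2]).

**Proposition 2.** *Every sample satisfies $\|f_T\|^2\le M^2/(4\gamma\lambda_1)$. If its multiplicity is at most $t$, then also*

$$(k\gamma\lambda_1-t)\,\|f_T\|^2\le \frac{kM^2}{8}.$$

*Proof.* Write $a_i=f_T(x_i)$, and note that $\sum_i\tilde y_i^2\le\sum_i y_i^2\le kM^2$. Along the line $s\mapsto sf_T$, the objective has derivative zero at $s=1$. Hence

$$k\gamma\lambda_1\|f_T\|^2\le k\gamma f_T^{\top}Sf_T=\sum_i\left(\tilde y_ia_i-a_i^2\right).$$

Each summand is at most $\tilde y_i^2/4$, which gives the first claim. For the second, subtract $t\|f_T\|^2\ge\sum_i a_i^2$ and use $\tilde y_ia_i-2a_i^2\le\tilde y_i^2/8$. ∎

The second proposition involves neither the algorithm nor the edges of the graph.

**Proposition 3.** *Assume (2). With probability at least $1-\delta$, all functions $f:V\to\mathbb R$ simultaneously satisfy*

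$$|R_k(f)-R(f)|\le\varepsilon\left(M^2+32\|f\|^2\right).$$

*Proof.* Dividing $f$ and the labels by $M$, we may take $M=1$. Let $e_x$ be the indicator vector of the vertex $x$, and let $f^2$ be the pointwise square of $f$. Define two vectors in $\mathbb R^{2n+1}$:

$$\Phi(x,y)=\left(e_x,\ ye_x,\ 4y^2-2\right),\qquad w_f=\left(f^2,\ -2f,\ \tfrac14\right).$$

Then $(f(x)-y)^2=w_f\cdot\Phi(x,y)+\frac12$, and

$$\|\Phi\|^2\le6,\qquad \|w_f\|^2\le\|f\|^4+4\|f\|^2+\tfrac1{16}\le\left(\tfrac14+8\|f\|^2\right)^2 .$$

Thus $R_k(f)-R(f)=w_f\cdot Z$, where $Z=\frac1k\sum_i\Phi(z_i)-E\,\Phi(z_1)$ does not depend on $f$. By the Cauchy–Schwarz inequality it suffices to show that $P(\|Z\|>4\varepsilon)\le\delta$.

Fix $\theta\in\mathbb R^{2n+1}$ and put $U=\theta\cdot\Phi(z_1)$. Jensen's inequality, the inequality of arithmetic and geometric means, and $\cosh^2u\le e^{u^2}$ give

$$E\,e^{U-EU}\le E\,e^{U}\;E\,e^{-U}\le(E\cosh U)^2\le E\,e^{U^2}.$$

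By (2) and Jensen's inequality again,

$$E\,e^{k\,\theta\cdot Z}\le\left(E\,e^{U^2}\right)^k\le E\,e^{kU^2}.$$

Now average both ends over $\theta\sim N(0,\frac1{16k}I)$, independent of the sample. For a fixed sample, the average of $e^{k\theta\cdot Z}$ is $e^{k\|Z\|^2/32}$. Also $\sqrt k\,U$ is a centered Gaussian with variance $\sigma^2\le 6/16$, so the average of $e^{kU^2}$ is $(1-2\sigma^2)^{-1/2}\le2$. Therefore

$$E\,e^{k\|Z\|^2/32}\le2,$$

and Markov's inequality yields $P(\|Z\|>4\varepsilon)\le2e^{-k\varepsilon^2/2}=\delta$. ∎

*Proof of Theorem 1.* Take $f=f_T$ in Proposition 3. By Proposition 2, $32\|f_T\|^2\le4kM^2/(k\gamma\lambda_1-t)\le kM\beta$. ∎

The other estimate in Proposition 2 gives a bound in which the multiplicity does not appear.

**Corollary 4.** *In either sampling model, with labels bounded by $M$, it holds with probability at least $1-\delta$ that for all $\gamma>0$ simultaneously*

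$$|R_k(f_T)-R(f_T)|\le\varepsilon M^2\left(1+\frac{8}{\gamma\lambda_1}\right).$$

In particular, $\gamma$ may be chosen by cross-validation on the same sample.

For independent examples, the setting of the stability theorem in [5], the proof is now complete. It remains to check (2) after conditioning.

**Proposition 5.** *Inequality (2) holds for conditioned sampling.*

For $t=1$ and uniform vertices this is Maclaurin's inequality. In general it is a known consequence of the log-concavity of a generating polynomial; see [2, 6] and [1, Theorem 4]. We include a direct proof. The induction in it is Oppenheim's trickle-down argument [11].

*Proof.* We may assume that $k\ge2$. Given the vertices, the labels are still independent. After averaging over them we may take $h$ to be a function of the vertex alone.

Call a law on $V^k$ *capped* if it arises from independent draws from some distribution $p$, conditioned on each vertex $v$ occurring at most $c_v$ times, for some integers $c_v\ge0$. Such a law is exchangeable. Conditioning on $x_k$ lowers one cap and leaves a capped law on $V^{k-1}$. Reweighting by $\prod_i g(x_i)$, with $g>0$, only changes $p$. We claim that under every capped law

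$$E\,u(x_1)u(x_2)\le\left(E\,u(x_1)\right)^2\quad\text{for all }u:V\to\mathbb R.\tag{3}$$

Discard the vertices that never occur, and set $Au(v)=E[u(x_2)\mid x_1=v]$. The stochastic matrix $A$ is self-adjoint for the inner product $\langle u,u'\rangle=E\,u(x_1)u'(x_1)$. Its off-diagonal entries are positive, since a possible sample that starts with $v$ either contains $v'\ne v$ already or remains possible when $x_2$ is replaced by $v'$. Hence its largest eigenvalue, $1$, belongs to the constants alone. To prove (3) it is enough to exclude eigenvalues in $(0,1)$, which we do by induction on $k$.

If $k=2$, the form $\langle u,Au\rangle$ is a positive multiple of

$$\Big(\sum_v p_vu(v)\Big)^2-\sum_{v:\,c_v=1}p_v^2\,u(v)^2 .$$

This is nonpositive on a hyperplane, so $A$ has only one positive eigenvalue. If $k>2$, apply (3) conditionally on $x_k$ and average, obtaining $\langle u,Au\rangle\le\langle Au,Au\rangle$. Every eigenvalue $\alpha$ then satisfies $\alpha\le\alpha^2$. This proves (3).

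For $0\le s\le1$ put $h_s=1+s(h-1)$ and $F(s)=\left(E\prod_i h_s(x_i)\right)^{1/k}$. Let $E_s$ denote expectation under the capped law obtained by reweighting with $\prod_i h_s(x_i)$, and let $u=(h-1)/h_s$. Differentiation gives

$$F'=F\,E_su(x_1),\qquad F''=(k-1)\,F\left[E_s\,u(x_1)u(x_2)-\left(E_su(x_1)\right)^2\right].$$

By (3), $F$ is concave. Hence $F(1)\le F(0)+F'(0)=E\,h(x_1)$. ∎

## 4. EXAMPLES

The following examples justify the three points made in the introduction. In each of them $G$ is the complete graph on $n\ge k$ vertices with unit weights, $S=L$ and $\delta=1/2$. Thus $\lambda_1=n$, and $f^{\top}Sf=n\|f\|^2$ for functions of mean zero.

**The sign of the denominator.** Take $t=k$ and $\gamma\lambda_1=1/10$. Then $\beta$ is a negative multiple of $M$, and Proposition 2 allows $K=2M$. For small $M$ the right-hand side of (1) is negative.

**The scale of the labels.** Let the vertices be uniform, and let the labels be $\pm M$ with equal probability, independently of the vertices. Use conditioned sampling with $t=1$, and choose $\gamma$ so that $k\gamma\lambda_1=2$. The solution is $f_T(x_i)=\tilde y_i/3$ on the sample and $0$ elsewhere, because this function minimizes $\sum_i(f(x_i)-\tilde y_i)^2+2\|f\|^2$ and has mean zero. We may therefore take $K=M$, and

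$$R(f_T)\ge M^2,\qquad R_k(f_T)=M^2-\tfrac59\left(M^2-\bar y^2\right).$$

Since $E\bar y^2=M^2/k$, we have $\bar y^2\le M^2/2$ with probability at least $1-2/k$. In that case the two risks differ by more than $M^2/4$. The right-hand side of (1) is

$$4\varepsilon M^2+(1+k\varepsilon)(3\sqrt k+4)M .$$

Fix $k$ so large that $4\varepsilon<1/5$. Then (1) fails with probability greater than $\delta$ once $M$ is large. It still fails if $\beta$ is multiplied by a factor that is $o(M)$, so the factor $M$ in Theorem 1 has the right order.

**The law used for the risk.** Let $M=t=1$. Let $\nu$ give mass $1/2$ to one vertex, labeled $1$, and spread the rest evenly over the other vertices, labeled $0$. A conditioned sample contains at most one label $1$. As $\gamma\to\infty$, Proposition 2 shows that $f_T\to0$ uniformly, so we may let $K\to0$. Then $R_k(f_T)\le1/k+o(1)$, the risk under $\nu$ tends to $1/2$, and the right-hand side of (1) tends to $\varepsilon$. For large $k$ and $\gamma$, inequality (1) with $\nu$ in place of $\mu$ thus fails for every conditioned sample.

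## 5. CONCLUSIONS

The generalization bound for Tikhonov regularization on graphs, in the form of Theorem 1, does not require stability. The spectral gap confines the solution to a Euclidean ball. On that ball, the difference between empirical and true risk is controlled by the length of one random vector. That length is estimated from inequality (2) alone, so the same proof applies to independent samples and to samples conditioned on their multiplicity.

## 6. REFERENCES

[1] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong, *Entropic Independence I: Modified Log-Sobolev Inequalities for Fractionally Log-Concave Distributions and High-Temperature Ising Models*, arXiv:2106.04105, 2021.

[2] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, *Log-Concave Polynomials II: High-Dimensional Walks and an FPRAS for Counting Bases of a Matroid*, STOC, 2019.

[3] M. Belkin, I. Matveeva, P. Niyogi, *Tikhonov Regularization and Semi-supervised Learning on Large Graphs*, ICASSP, 2004.

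[4] M. Belkin, I. Matveeva, P. Niyogi, *Regularization and Semi-supervised Learning on Large Graphs*, COLT, 2004.

[5] O. Bousquet, A. Elisseeff, *Algorithmic Stability and Generalization Performance*, Advances in Neural Information Processing Systems 13, 2001.

[6] P. Brändén, J. Huh, *Lorentzian Polynomials*, Annals of Mathematics 192, 2020.

[7] C. Cortes, M. Mohri, D. Pechyony, A. Rastogi, *Stability Analysis and Learning Bounds for Transductive Regression Algorithms*, arXiv:0904.0814, 2009.

[8] E. De Vito, L. Rosasco, A. Caponnetto, U. De Giovannini, F. Odone, *Learning from Examples as an Inverse Problem*, Journal of Machine Learning Research 6, 883–904, 2005.

[9] R. El-Yaniv, D. Pechyony, *Transductive Rademacher Complexity and its Applications*, Journal of Artificial Intelligence Research 35, 2009.

[10] D. Hsu, S. M. Kakade, T. Zhang, *A Tail Inequality for Quadratic Forms of Subgaussian Random Vectors*, Electronic Communications in Probability 17, 2012.

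[11] I. Oppenheim, *Local Spectral Expansion Approach to High Dimensional Expanders Part I: Descent of Spectral Gaps*, Discrete & Computational Geometry 59, 2018.

[12] I. Pinelis, *Optimum Bounds for the Distributions of Martingales in Banach Spaces*, Annals of Probability 22, 1994.
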